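# Which Radial Functions Are Easy for Depth 2 Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safran, Eldan and Shamir showed that Lipschitz radial functions on the unit ball of $\mathbb R^d$ can be approximated to accuracy $\epsilon$ by depth 2 networks of width polynomial in $d$ or in $1/\epsilon$, but in general not in both. They noted that even powers of the norm are exceptions. We find all the exceptions. A Lipschitz function $\varphi(\|x\|_2)$ admits width $\mathrm{poly}(d,1/\epsilon)$ if and only if $\varphi$ extends to a bounded holomorphic function on a sector around $(0,1]$, and then the width can be taken linear in $d$. The same criterion holds for the $\ell_p$ norm when $1\le p\le2$. For $2<p<\infty$, the only easy functions are the polynomials in $\|x\|_p^p$. In that range we also determine the width at constant accuracy, up to a factor $d^{1+o(1)}$: it is $d^{(1-2/p)k}$, where $k$ is the degree needed to approximate $\varphi(r)$ by a polynomial in $r^p$. All the lower bounds allow arbitrary weights and activations.

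## 1 Introduction

Radial functions $x\mapsto\varphi(\|x\|)$ are the standard witnesses that depth 3 networks are stronger than depth 2 networks (Eldan and Shamir, 2016; Daniely, 2017; Safran and Shamir, 2017). At depth 3 every Lipschitz profile $\varphi$ is easy, because one layer computes $\sum_i x_i^2$ and the next applies a univariate function.

Safran, Eldan and Shamir (2019) examined depth 2 approximation on the unit ball. They proved that width $\exp(O(\epsilon^{-9}\log(d/\epsilon)))$ suffices for every 1-Lipschitz profile, as does width $\exp(O(d\log(1/\epsilon)))$. They also showed that no bound $\mathrm{poly}(d,1/\epsilon)$ holds in general, assuming either bounded weights or an unbounded domain. Along the way, they observed that the monomials $\|x\|^{2k}$ do have approximations of width $\mathrm{poly}(d,1/\epsilon)$. Some radial functions therefore separate the two depths and some do not, which suggests the following question:

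> *For exactly which profiles $\varphi$ can $\varphi(\|x\|)$ be approximated on the unit ball by depth 2 networks of width $\mathrm{poly}(d,1/\epsilon)$?*

The depth 3 construction works equally well for every $\ell_p$ norm with $p<\infty$, so we also ask how the answer depends on the norm.

**Our Results.** We answer the question for all Hölder continuous profiles and all $1\le p\le\infty$, with the error measured uniformly on the unit ball of $\ell_p^d$.

- For $1\le p\le2$, the easy profiles are those with a bounded holomorphic extension to a sector around $(0,1]$ (Thm. 1). They need only width $d\cdot\mathrm{poly}(1/\epsilon)$. When $p=2$, no other profile can be approximated even with width $2^{o(d)}\mathrm{poly}(1/\epsilon)$.
- For $2<p<\infty$, the easy profiles are the polynomials in $r^p$. For $p=\infty$ they are the constants (Thm. 3).
- For $2<p<\infty$ and constant $\epsilon$, we find the optimal exponent of $d$ to within an additive 1 (Thm. 2). For instance, the norm $\|x\|_p$ itself, which is easy for $p\le2$, requires width $d^{\Theta(\epsilon^{-p/2})}$.

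Thus a depth separation needs neither oscillations nor corners. Any failure of analyticity, at any one positive radius, produces one.

Several earlier works give sufficient conditions for hardness in terms of polynomial approximation. Daniely (2017) and Bortolotto, Ganacim and Oliveira (2026) do so under bounds on the neurons. Konovalov, Leviatan and Maiorov (2008) do so without such bounds, but with constants depending on $d$. Venturi et al. (2022) give one sufficient condition for easiness on the sphere and another for hardness. Safran, Reichman and Valiant (2025) obtain a constant-accuracy separation for a non-radial target.

Separations with unrestricted weights on compact domains were proved by Safran (2026) and by Zhu and Ren (2027). The latter also report research notes with such lower bounds on a ball of polynomial radius, and for radial targets under the Gaussian measure. We handle unrestricted weights by the rank-one matrix test of Zhu and Ren, applied with two new test matrices. We know of no earlier characterization of the easy profiles, for any $p$.

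The transition at $p=2$ has a counterpart in sketching, from which we borrow ideas. For $p\le2$ the $\ell_p$ norm is estimated from stable random projections (Indyk, 2006), whereas for $p>2$ the space needed is about $d^{1-2/p}$ (Bar-Yossef et al., 2004; Indyk and Woodruff, 2005). Our lower bound for $p>2$ hides a large coordinate in dense noise, as in that literature and in the metric cotype inequality of Mendel and Naor (2008). Our upper bound uses heavy-tailed weights, as in the precision sampling of Andoni, Krauthgamer and Onak (2011).

## 2 Main Results

A *depth 2 network of width $n$* is a function
$$N(x)=b+\sum_{i=1}^n\psi_i(\langle w_i,x\rangle),$$
where the $\psi_i:\mathbb R\to\mathbb R$ are arbitrary locally bounded Borel functions. It is a *$\sigma$-network* if $\psi_i(u)=v_i\sigma(u+b_i)$ for all $i$. No parameter is assumed bounded.

Let $B_p^d$ be the unit ball of $\ell_p^d$. For a continuous $\varphi:[0,1]\to\mathbb R$, let $W_p(\varphi,d,\epsilon)$ be the least width of a depth 2 network with
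$$\sup_{x\in B_p^d}\big|N(x)-\varphi(\|x\|_p)\big|\le\epsilon .$$
Define $W_p^\sigma$ in the same way using $\sigma$-networks, so that $W_p\le W_p^\sigma$. Both are nondecreasing in $d$. Throughout, $0<\epsilon<1/2$, and constants and degrees of polynomial bounds may depend on $\varphi$, $p$ and $\sigma$.

For upper bounds we use the following condition from Eldan and Shamir (2016). It holds for the ReLU and for the usual sigmoids.

**Assumption 1.** The activation $\sigma$ is Borel and locally bounded. There is a constant $c_\sigma$ such that every $L$-Lipschitz function on $\mathbb R$ that is constant outside $[-T,T]$ is uniformly within $\eta$ of a $\sigma$-network of width at most $c_\sigma TL/\eta$.

### 2.1 Approximation with Width $\mathrm{poly}(d,1/\epsilon)$ Networks for $p\le2$

Call $\varphi$ *sectorially analytic* if, for some $\delta>0$, it agrees on $(0,1]$ with a bounded holomorphic function on
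$$S_\delta=\{z\in\mathbb C:\ 0<|z|<1+\delta,\ |\arg z|<\delta\}.$$
This property and Hölder continuity are both preserved by the substitutions $r\mapsto r^a$, $a>0$.

**Theorem 1.** *Let $1\le p\le2$, let $\varphi$ be Hölder continuous on $[0,1]$, and let $\sigma$ satisfy Assumption 1. The following are equivalent:*

- *(a) $W_p(\varphi,d,\epsilon)\le\mathrm{poly}(d,1/\epsilon)$.*
- *(b) $\varphi$ is sectorially analytic.*
- *(c) $W_p^\sigma(\varphi,d,\epsilon)\le d\cdot\mathrm{poly}(1/\epsilon)$.*

*For $p=2$, they are also equivalent to:*

- *(d) $W_2(\varphi,d,\epsilon)\le2^{o(d)}\,\mathrm{poly}(1/\epsilon)$.*

For example, $r$, $\sqrt r$, $1/(1+25r^2)$, $r\sin\log r$ and $e^{-1/r}\sin(1/r)$ are easy. On the other hand, $|r-\frac12|$, $(1-r)^{3/2}$, $e^{-1/r}\sin(1/r^2)$ and all nonzero smooth bumps supported in $(0,1)$ are hard. The function $\max\{0,1-\|x\|_2\}$ studied by Safran et al. (2019) is easy on the unit ball and hard on every larger ball.

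The proof has four steps:

- We show that a narrow approximating network forces the high-order finite differences of $\varphi(\sqrt t)$ to be small (Lemmas 1 and 2).
- That estimate is invariant under scaling. Theorems of Whitney and Bernstein therefore turn it into a holomorphic extension to a sector.
- Conversely, we approximate a sectorially analytic function by a sum of decaying exponentials with small coefficients (Lemma 3).
- We approximate each exponential by a network of width linear in $d$ (Lemma 4).

### 2.2 Approximation to Constant Accuracy for $p>2$

For $2<p<\infty$, let
$$E_k=\min_{\deg P\le k}\ \max_{r\in[0,1]}|\varphi(r)-P(r^p)|.$$

**Theorem 2.** *Let $2<p<\infty$ and let $\varphi$ be continuous. Fix $k\ge1$ and $\epsilon$, and let $d\to\infty$.*

1. *If $\epsilon<E_{k-1}$, then $W_p(\varphi,d,\epsilon)=\Omega\big(d^{(1-2/p)k}\big)$.*
2. *If $\epsilon>E_k$, then $W_p(\varphi,d,\epsilon)\le d^{(1-2/p)k+1+o(1)}$, with cosine activations. If $\sigma$ satisfies Assumption 1, then also $W_p^\sigma(\varphi,d,\epsilon)\le d^{2(1-2/p)k+2+o(1)}$.*

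Consider $\varphi(r)=r$. Then $E_k$ is the error of the best degree $2k$ approximation to $|u|^{2/p}$ on $[-1,1]$. By Bernstein (1938), it is asymptotic to $\beta_p(2k)^{-2/p}$ for a constant $\beta_p>0$. Hence the lower and upper limits of $\log W_p/\log d$ are both asymptotic, as $\epsilon\to0$, to
$$\Big(\frac12-\frac1p\Big)\Big(\frac{\beta_p}{\epsilon}\Big)^{p/2}.$$
We do not know how to close the additive gap of 1 in the exponent, or whether the factor 2 is needed for the ReLU.

### 2.3 Approximation with Width $\mathrm{poly}(d,1/\epsilon)$ Networks for $p>2$

**Theorem 3.** *Let $2<p\le\infty$, let $\varphi$ be continuous, and let $\sigma$ satisfy Assumption 1. The following are equivalent:*

- *(a) $W_p(\varphi,d,\epsilon)\le C(\epsilon)\,d^{\alpha}$ for some constant $\alpha$ and some function $C$.*
- *(b) $\varphi(r)$ is a polynomial in $r^p$ (if $p<\infty$), or is constant (if $p=\infty$).*
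- *(c) $W_p^\sigma(\varphi,d,\epsilon)\le\mathrm{poly}(d,1/\epsilon)$.*

In particular, even the entire function $\exp(-\sum_ix_i^4)$ is hard on $B_4^d$.

## 3 Proofs

### 3.1 A Trace Inequality

Both lower bounds use one lemma, a general form of the argument in Zhu and Ren (2027, Sec. 2.2).

A *test with constant $\theta$* is a jointly distributed pair $(X,K)$, where $X\in\mathbb R^m$ is bounded and $K\in\mathbb R^{m\times m}$ is square integrable, such that:

- **(T1)** For every $\xi\in\mathbb R^m$ there is $u\in\mathbb C^m$ with $\mathbb E[e^{i\langle\xi,X\rangle}K]=u\,\xi^\top$.
- **(T2)** $\mathbb E\langle A,K\rangle^2\le\theta^2\|A\|_F^2$ for every $A\in\mathbb R^{m\times m}$.

Its *trace measure* is the signed measure $\nu(B)=\mathbb E[\mathbf 1\{X\in B\}\operatorname{tr}K]$.

**Lemma 1.** *Let $(X_1,K_1),\dots,(X_k,K_k)$ be independent copies of a test with constant $\theta$, and let $\mathbf X=(X_1,\dots,X_k)$. Every depth 2 network $N$ of width $n$ on $\mathbb R^{km}$ satisfies*
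$$\Big|\int N\,d\nu^{\otimes k}\Big|\le\sqrt n\,\theta^k\,\big(\mathbb E N(\mathbf X)^2\big)^{1/2}.$$

*Proof.* Let $\mathbf K=K_1\otimes\dots\otimes K_k$ and $M=\mathbb E[N(\mathbf X)\mathbf K]$. The integral equals $\operatorname{tr}M$.

Fix $w=(w^1,\dots,w^k)\in\mathbb R^{km}$ and a vector $v$ orthogonal to $w^1\otimes\dots\otimes w^k$. By independence and (T1),
$$\mathbb E[e^{is\langle w,\mathbf X\rangle}\mathbf Kv]=0\qquad\text{for all }s\in\mathbb R .$$
Thus the vector measure $B\mapsto\mathbb E[\mathbf 1\{\langle w,\mathbf X\rangle\in B\}\mathbf Kv]$ has zero Fourier transform, and so it vanishes. It follows that $\mathbb E[\psi(\langle w,\mathbf X\rangle)\mathbf K]$ has rank at most one for every locally bounded Borel $\psi$. The constant term of $N$ contributes nothing, by (T1) with $\xi=0$. Hence $\operatorname{rank}M\le n$, which gives $|\operatorname{tr}M|\le\sqrt n\|M\|_F$.

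By (T2), the second moment matrix of the entries of $K$ has operator norm at most $\theta^2$. The second moment matrix of $\mathbf K$ is its $k$-th tensor power. Therefore
$$\|M\|_F^2=\mathbb E\big[N(\mathbf X)\langle M,\mathbf K\rangle\big]\le\big(\mathbb EN(\mathbf X)^2\big)^{1/2}\,\theta^k\|M\|_F .\qquad\square$$

### 3.2 Proof of Thm. 1

We begin with a test that compares averages over two spheres. Write $\Delta_h^kg(t)=\sum_{j=0}^k(-1)^{k-j}\binom kjg(t+jh)$.

**Lemma 2.** *Let $g:[0,1]\to[-1,1]$, let $k\ge1$ and $m\ge2$, and let $t,h>0$ satisfy $t+kh\le1$. If a depth 2 network of width $n$ is within $\epsilon$ of $g(\|x\|_2^2)$ on $B_2^{km}$, then*
$$|\Delta_h^kg(t)|\le2^k\epsilon+2\sqrt n\,\Big(\frac6m+2\Big(\frac{kh}t\Big)^2\Big)^{k/2}.$$

*Proof.* Set $r_0=\sqrt{t/k}$, $r_1=\sqrt{t/k+h}$ and $\Lambda=\log(r_1/r_0)\le kh/(2t)$. Let $U$ be uniform on the unit sphere of $\mathbb R^m$. Independently, let $\log\rho$ be uniform on $[\log r_0,\log r_1]$. Take $(X,K)$ to be one of the following three pairs, chosen with equal probability:
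$$(r_1U,\ 3UU^\top),\qquad(r_0U,\ -3UU^\top),\qquad\big(\rho U,\ 3\Lambda(mUU^\top-\mathrm{Id})\big).$$
The third matrix is traceless. So the trace measure is $\nu=\mu_1-\mu_0$, where $\mu_j$ is the law of $r_jU$.

For smooth $f$ we have
$$\begin{aligned}\mathbb E[f(X)K]&=\mathbb E\big[(f(r_1U)-f(r_0U))UU^\top\big]+\int_{r_0}^{r_1}\mathbb E\big[f(rU)(mUU^\top-\mathrm{Id})\big]\frac{dr}r\\&=\int_{r_0}^{r_1}\mathbb E\big[U\,\nabla f(rU)^\top\big]\,dr .\end{aligned}$$
To check the second equality, note that the $(i,j)$ entry of the last expression is the integral of $x_i\|x\|_2^{-m}\partial_jf(x)$ over the shell $r_0\le\|x\|_2\le r_1$, divided by the area of the unit sphere. Now integrate by parts, using
$$\partial_j\big(x_i\|x\|_2^{-m}\big)=\|x\|_2^{-m}\big(\delta_{ij}-mx_ix_j/\|x\|_2^2\big).$$
Taking $f(x)=e^{i\langle\xi,x\rangle}$ proves (T1).

For (T2) we may assume that $A$ is symmetric. Then
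$$\mathbb E\,U^\top AU=\frac{\operatorname{tr}A}m,\qquad\mathbb E(U^\top AU)^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{m(m+2)}\le\frac{\|A\|_F^2}m .$$
The same two identities give $\mathbb E(mU^\top AU-\operatorname{tr}A)^2\le2\|A\|_F^2$. So (T2) holds with $\theta^2=6/m+6\Lambda^2$.

Finally, $\|\mathbf X\|_2^2\le t+kh\le1$, so $|N(\mathbf X)|\le2$. We have $\int g(\|x\|_2^2)\,d\nu^{\otimes k}=\Delta_h^kg(t)$, and $\nu^{\otimes k}$ has total variation $2^k$. The claim follows from Lemma 1. $\square$

The next two lemmas provide the construction.

**Lemma 3.** *Let $g$ be Hölder continuous and sectorially analytic. There is a function $G(t)=\sum_{j=0}^Dc_je^{-jt}$ with $|G-g|\le\epsilon$ on $[0,1]$, such that $D$ and $\sum_j|c_j|$ are at most $\mathrm{poly}(1/\epsilon)$.*

*Proof.* We may assume that $g(0)=0$, and that $|g|\le1$ on $S_\delta$ for some $\delta<1$. Put $a=1+\delta/2$ and let $\ell$ be a large integer. We approximate $g$ at each dyadic scale, and then join the pieces.

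The functions $y\mapsto g(-2^{-j}\log y)$, $j\ge0$, are real on $J=[e^{-a},e^{-1/2}]$. They are holomorphic and bounded by 1 on one fixed complex neighborhood of $J$. By Bernstein's theorem their Chebyshev coefficients on $J$ decay geometrically, uniformly in $j$. Truncating the expansions gives polynomials $P_j$ of degree at most $\ell$ with
$$|P_j(e^{-s})-g(2^{-j}s)|\le Ce^{-c\ell}\qquad\text{for }s\in[1/2,a].\tag{1}$$
The absolute values of the monomial coefficients of $P_j$ sum to at most $C_1^\ell$, for a constant $C_1\ge1$.

Let $y_*=(e^{-1}+e^{-a})/2$ and $R(y)=\Pr[\mathrm{Bin}(M,y)\ge y_*M]$. This is a polynomial of degree at most $M$ that maps $[0,1]$ to itself, with absolute coefficient sum at most $3^M$. Put $\zeta=(eC_1)^{-\ell}$. By Hoeffding's inequality, we can choose $M=O(\ell)$ so that
$$R(e^{-s})\ge1-\zeta\ \text{ for }0\le s\le1,\qquad R(e^{-s})\le\zeta\ \text{ for }s\ge a .$$
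Then $\chi(s)=R(e^{-s})-R(e^{-2s})$ satisfies $|\chi|\le1$ on $[0,\infty)$, and $|\chi|\le\zeta$ there outside $[1/2,a]$. Define
$$G(t)=\sum_{j=0}^{\ell}P_j(e^{-2^jt})\,\chi(2^jt).$$

Let $t\in[0,1]$. If $2^jt\in[1/2,a]$, then (1) bounds $|(P_j(e^{-2^jt})-g(t))\chi(2^jt)|$ by $Ce^{-c\ell}$. Otherwise this quantity is at most $(C_1^\ell+1)\zeta\le2e^{-\ell}$. So $G(t)$ is within $e^{-\Omega(\ell)}$ of
$$g(t)\sum_{j=0}^\ell\chi(2^jt)=g(t)\Big(R(e^{-t})-R(e^{-2^{\ell+1}t})\Big).$$
For $t\ge2^{-\ell}$, the last factor is within $2\zeta$ of 1. For $t<2^{-\ell}$ it is bounded by 1, and $|g(t)|\le e^{-\Omega(\ell)}$ by Hölder continuity. Hence $|G-g|\le e^{-\Omega(\ell)}$ on $[0,1]$.

As a polynomial in $e^{-t}$, the function $G$ has degree at most $2^\ell(\ell+2M)$ and absolute coefficient sum at most $2(\ell+1)C_1^\ell3^M$. Taking $\ell=O(\log(1/\epsilon))$ finishes the proof. $\square$

**Lemma 4.** *Let $1\le p\le2$, $j\ge1$ and $0<\eta<1$. Under Assumption 1, some $\sigma$-network of width $O(dj^3/\eta^6)$ is within $\eta$ of $\exp(-j\|x\|_p^p)$ on $B_p^d$.*

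*Proof.* We use random Fourier features (Rahimi and Recht, 2007). Let $S_1,\dots,S_d$ be independent $p$-stable variables with $\mathbb Ee^{iuS_1}=e^{-|u|^p}$, and let $w=j^{1/p}(S_1,\dots,S_d)$. Then $\langle w,x\rangle$ is distributed as $j^{1/p}\|x\|_pS_1$, so $\mathbb E\cos\langle w,x\rangle=\exp(-j\|x\|_p^p)$.

Define the clipped cosine
$$\psi(u)=\cos(\min\{|u|,T\})=\cos T-\int_{-T}^T\mathbf 1\{u>s\}\sin s\,ds.\tag{2}$$
Since $\Pr[|S_1|>u]\le C/u$, some $T=O(j/\eta)$ ensures that replacing $\cos$ by $\psi$ changes the expectation by at most $\eta/3$ on $B_p^d$.

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. Hence there are $w_1,\dots,w_n$ whose empirical distribution matches the law of $w$ on every halfspace, up to $C\sqrt{d/n}$ (Boucheron, Bousquet and Lugosi, 2005, Sec. 3). By (2), for all $x$,
$$\Big|\frac1n\sum_{i=1}^n\psi(\langle w_i,x\rangle)-\mathbb E\psi(\langle w,x\rangle)\Big|\le2TC\sqrt{d/n}.$$
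This is at most $\eta/3$ for some $n=O(dT^2/\eta^2)$. Finally, Assumption 1 approximates $\psi$ to within $\eta/3$ using $O(T/\eta)$ neurons. $\square$

*Proof of Thm. 1.* Clearly (c) implies (a), and for $p=2$, (a) implies (d).

**(b) implies (c).** Apply Lemma 3 to $g(t)=\varphi(t^{1/p})$ with accuracy $\epsilon/2$. Approximate each nonconstant term of $G(\|x\|_p^p)$ by Lemma 4, with $\eta=\epsilon/(2+2\sum_j|c_j|)$, and add the networks.

**(d) implies (b).** Let $g(t)=\varphi(\sqrt t)$, scaled so that $|g|\le1$. By (d), there is an $\alpha$ such that $W_2\le C_\gamma2^{\gamma d}\epsilon^{-\alpha}$ for every $\gamma>0$. Choose $m\ge2$ and $\tau\in(0,1)$ with
$$2\cdot8^\alpha\,(6/m+2\tau^2)\le1/16 .$$
For $d=km$, $\epsilon=8^{-k}$ and $\gamma=1/m$, the width is at most $C_\gamma(2\cdot8^\alpha)^k$. Lemma 2 then gives a constant $C$ such that
$$|\Delta_h^kg(t)|\le C4^{-k}\qquad\text{whenever }k\ge1,\ \ 0<kh\le\tau t,\ \ t+kh\le1.\tag{3}$$

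We use Whitney's theorem with the constant of Sendov (1987). It states that if $g$ is continuous on a compact interval $I$, and $|\Delta_h^kg(t)|\le\omega$ whenever $t,t+kh\in I$, then some polynomial of degree less than $k$ is within $6\omega$ of $g$ on $I$.

For $b\in(0,1]$, let $I_b=[b/(1+\tau),\,b]$. By (3), there are polynomials $P_k$ of degree less than $k$ within $6C4^{-k}$ of $g$ on $I_b$. Consider the ellipse whose foci are the endpoints of $I_b$ and whose major axis has length $\frac54|I_b|$. By Bernstein's inequality, a polynomial of degree at most $k$ is bounded inside this ellipse by $2^k$ times its maximum modulus on $I_b$. So $|P_{k+1}-P_k|\le12C2^{-k}$ there.

The $P_k$ therefore converge inside the ellipse to a holomorphic extension $g_b$ of $g|_{I_b}$, bounded by a constant independent of $b$. The ellipse contains the disc
$$\mathbb D_b=\{z:|z-b|<\kappa b\},\qquad\kappa=\frac{\tau}{8(1+\tau)} .$$

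Every point of $(0,1)$ is interior to some $I_b$, so $g$ is real analytic on $(0,1)$. Consequently $g_b=g$ on $\mathbb D_b\cap(0,1]$. If two of the discs meet, their intersection is convex and contains a subinterval of $(0,1)$, so the two extensions agree on it. We obtain a bounded holomorphic extension of $g$ to $\bigcup_b\mathbb D_b$.

This union contains $S_{\kappa/3}$, since each $z\in S_{\kappa/3}$ lies in $\mathbb D_b$ for $b=\min\{|z|,1\}$. Thus $g$ is sectorially analytic, and so is $\varphi$.

**(a) implies (b) for $p<2$.** We use Dvoretzky's theorem for $\ell_p$ (Figiel, Lindenstrauss and Milman, 1977; Milman and Schechtman, 1986, Chs. 4–5). For $1\le p\le2$ and $0<\eta<1/2$, it provides a linear map $V:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(d/\eta^3)$ and
$$(1-\eta)\|x\|_2\le\|Vx\|_p\le\|x\|_2 .$$
By Hölder continuity, some $\eta\ge1/\mathrm{poly}(1/\epsilon)$ makes $|\varphi(\|Vx\|_p)-\varphi(\|x\|_2)|\le\epsilon/2$ on $B_2^d$. Composing a network with $V$ preserves its width, so $W_2(\varphi,d,\epsilon)\le W_p(\varphi,d',\epsilon/2)$. Hence (a) holds for $p=2$, and (b) follows. $\square$

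### 3.3 Proof of Thm. 2

The second test moves one random coordinate through dense noise. Let $\omega$ be the modulus of continuity of $\varphi$, and write $\Delta^k$ for the $k$-th forward difference of a sequence.

**Lemma 5.** *Let $2<p\le\infty$ and $1\le k\le L$, and let $h,\delta>0$ satisfy $L^{1/p}h+\delta\le1$. Put $r_0=0$, and $r_j=j^{1/p}h$ for $j\ge1$. Suppose that a depth 2 network $N$ of width $n$ is within $\epsilon$ of $\varphi(\|x\|_p)$ on $B_p^{Lm}$. Then there are numbers $a_0,\dots,a_L$ with*
$$|a_j-\varphi(r_j)|\le\epsilon+\omega(\delta)\quad(0\le j\le L),$$
$$|\Delta^ka_j|\le C\sqrt n\,m^{-(1/2-1/p)k}\quad(0\le j\le L-k),$$
*where $C$ does not depend on $m$ or $N$.*

*Proof.* Let $Z\in[-1,1]^m$ have independent coordinates with density $\cos^2(\pi z/2)$. The negative logarithmic derivative of this density is $s(z)=\pi\tan(\pi z/2)$, and $s(Z_1)$ has mean 0 and variance $\pi^2$. Let $\iota$ be uniform on $\{1,\dots,m\}$ and let $t$ be uniform on $[0,h]$, with $Z,\iota,t$ independent. Set $\beta=\delta(Lm)^{-1/p}$ and
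$$X=te_\iota+\beta Z,\qquad K=\frac h\beta\,e_\iota\,\big(s(Z_1),\dots,s(Z_m)\big).$$

For smooth $f$, integration by parts in $Z$ gives $\mathbb E[f(X)K]=h\,\mathbb E[e_\iota\nabla f(X)^\top]$. This implies (T1). Taking traces and integrating over $t$ shows that the trace measure is $\mu_1-\mu_0$, where $\mu_1$ is the law of $he_\iota+\beta Z$ and $\mu_0$ is the law of $\beta Z$. Moreover,
$$\mathbb E\langle A,K\rangle^2=\frac{\pi^2h^2}{\beta^2m}\|A\|_F^2 ,$$
so (T2) holds with $\theta=O(m^{1/p-1/2})$.

Split $\mathbb R^{Lm}$ into $L$ blocks. If every block of $x$ lies in the support of $X$, then $\|x\|_p\le L^{1/p}h+\delta\le1$. At all such points $|N(x)|\le\|\varphi\|_\infty+\epsilon$.

For $S\subseteq\{1,\dots,L\}$, draw the blocks independently, from $\mu_1$ in $S$ and from $\mu_0$ outside $S$. Let $\Phi(S)$ be the mean of $N$ on this input. The norm of the input is within $\delta$ of $r_{|S|}$. Defining $a_j$ as the average of $\Phi(S)$ over $|S|=j$ therefore gives the first bound.

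The difference $\Delta^ka_j$ is the average, over disjoint sets $S,T$ with $|S|=j$ and $|T|=k$, of
$$\sum_{T'\subseteq T}(-1)^{k-|T'|}\Phi(S\cup T').$$
Condition on the blocks outside $T$. This sum then becomes the integral of a width $n$ network against $(\mu_1-\mu_0)^{\otimes k}$, and Lemma 1 gives the second bound. $\square$

For the upper bound, we construct one random neuron whose mean is almost proportional to $\|x\|_p^p$.

**Lemma 6.** *Fix $2<p<\infty$, $\gamma\in(0,1)$ and an integer $q>p/\gamma$. Put $\lambda=d^{2/p-1-\gamma}$ and $c=p\int_0^\infty s^{-p-1}\sin^{2q}s\,ds$. There is a random $w\in\mathbb R^d$ with $\mathbb E\|w\|_1=O(d)$ such that, as $d\to\infty$,*
$$\mathbb E\sin^{2q}\langle w,x\rangle=c\lambda\big(\|x\|_p^p+o(1)\big)\qquad\text{uniformly on }B_p^d .$$

*Proof.* Let $\tau=d^{-\gamma/p}$, so that $\lambda=d^{2/p-1}\tau^p$. Let the coordinates of $w$ be independent compound Poisson variables, with jump intensity $\frac{p\lambda}2|s|^{-p-1}$ on $|s|\ge\tau$. Each is symmetric and has variance $\frac p{p-2}\tau^2d^{2/p-1}$. This bounds $\mathbb E\|w\|_1$. Since $\|x\|_2^2\le d^{1-2/p}$ on $B_p^d$, it also gives $\mathbb E\langle w,x\rangle^2=O(\tau^2)$.

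Fix $x\in B_p^d$ and write $Q=\|x\|_p^p$. The variable $\langle w,x\rangle$ is compound Poisson with intensity
$$\frac{p\lambda}2|s|^{-p-1}\sum_i|x_i|^p\,\mathbf 1\{|s|\ge\tau|x_i|\}\ \le\ \frac{p\lambda Q}2|s|^{-p-1},$$
and equality holds for $|s|\ge\tau$. Let $\eta=\tau^{1/(2p)}\ge\tau$, and let $Y$ be the sum of the jumps of absolute value at most $\eta$. The larger jumps are independent of $Y$. Their number is Poisson with mean $\mu=\lambda Q\tau^{-1/2}=o(1)$. We split the expectation according to this number.

*No large jump.* The odd cumulants of $Y$ vanish, and the even cumulants $\kappa_j$ are the moments of its jump intensity. Thus $\kappa_2=O(\tau^2)$ and $\kappa_{2q}=O(\lambda\eta^{2q-p})$. Hölder's inequality gives $\kappa_j\le\max\{\kappa_2^{1/2},\kappa_{2q}^{1/(2q)}\}^j$ for $2\le j\le2q$. By the moment–cumulant formula,
$$\mathbb E\sin^{2q}Y\le\mathbb EY^{2q}=O(\tau^{2q}+\lambda\eta^{2q-p})=o(\lambda),$$
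where we used $\tau^{2q}\le d^{-2}$.

*At least two large jumps.* This has probability at most $\mu^2\le\lambda^2/\tau=o(\lambda)$.

*Exactly one large jump.* The contribution is
$$e^{-\mu}\,\frac{p\lambda Q}2\int_{|s|>\eta}\mathbb E\sin^{2q}(s+Y)\,|s|^{-p-1}\,ds .$$
Since $\mathbb E|Y|=O(\tau)$, deleting $Y$ changes this by $O(\lambda\tau\eta^{-p})=O(\lambda\sqrt\tau)$. What remains is $c\lambda(Q+o(1))$, because $\eta\to0$ and $\mu\to0$. $\square$

*Proof of Thm. 2.* **Part 1.** Let $g(t)=\varphi(t^{1/p})$ and fix $\epsilon<\epsilon'<E_{k-1}$. By Chebyshev's alternation theorem, the error of the best approximation to $g$ of degree less than $k$ takes the values $\pm E_{k-1}$ alternately at $k+1$ points. For large $L$, the grid $\{j/(L+1):0\le j\le L\}$ contains $k+1$ points where this error alternates in sign and exceeds $\epsilon'$ in absolute value. Hence no polynomial of degree less than $k$ is within $\epsilon'$ of $g$ on the grid, since its difference from the best approximation would change sign $k$ times.

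Apply Lemma 5 with this $L$, with $h=(L+1)^{-1/p}$ and $m=\lfloor d/L\rfloor$, and with an admissible $\delta$ such that $\omega(\delta)\le(\epsilon'-\epsilon)/2$. Note that $\varphi(r_j)=g(j/(L+1))$.

Let $P$ be the polynomial of degree less than $k$ with $P(j)=a_j$ for $0\le j<k$. Summing the $k$-th differences $k$ times gives $|a_j-P(j)|\le\binom jk\max_i|\Delta^ka_i|$. Therefore
$$\epsilon'\le\max_j\Big|g\Big(\frac j{L+1}\Big)-P(j)\Big|\le\frac{\epsilon+\epsilon'}2+2^LC\sqrt n\,m^{-(1/2-1/p)k}.$$
It follows that $n=\Omega(d^{(1-2/p)k})$.

**Part 2.** Since $\epsilon>E_k$, it suffices to approximate each $\|x\|_p^{pj}$, $1\le j\le k$, to an arbitrary constant accuracy $\zeta$. Fix $\gamma\in(0,1)$, take independent copies $w_1,\dots,w_j$ of the vector in Lemma 6, and set
$$F(x)=(c\lambda)^{-j}\prod_{l=1}^j\sin^{2q}\langle w_l,x\rangle,\qquad H=\sum_{l=1}^j\|w_l\|_1 .$$
Then $0\le F\le(c\lambda)^{-j}$ and $\mathbb EF(x)=\|x\|_p^{pj}+o(1)$. In particular, $\mathbb EF(x)^2=O(\lambda^{-j})$.

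Let $\bar F$ be the average of $n$ independent copies of $F$. By Bernstein's concentration inequality, for each $x\in B_p^d$,
$$\Pr\big[|\bar F(x)-\mathbb EF(x)|>\zeta/3\big]\le2\exp(-\Omega(n\lambda^j)).$$
The function $F$ is $2q(c\lambda)^{-j}H$-Lipschitz in the $\ell_p$ norm. With probability at least $1/2$, the $n$ copies of $H$ have average $O(d)$, and then $\bar F$ is $d^{O(1)}$-Lipschitz. A net in $B_p^d$ of mesh $d^{-O(1)}$ has $\exp(O(d\log d))$ points. A union bound over such a net shows that, for some $n=O(\lambda^{-j}d\log d)$, there is a realization with average $H$ of order $O(d)$ and
$$\sup_{x\in B_p^d}\big|\bar F(x)-\|x\|_p^{pj}\big|\le\zeta .$$

Each copy of $F$ is a linear combination of at most $(2q+1)^j$ functions $\cos\langle v,x\rangle$, with $\|v\|_1\le2qH$ and absolute coefficient sum at most $(c\lambda)^{-j}$. So $\bar F$ is a cosine network of width $O(d^{1+j(1-2/p+\gamma)}\log d)$.

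To obtain a $\sigma$-network, approximate each cosine to accuracy $\zeta(c\lambda)^j$ on $[-2qH,2qH]$. This adds at most $\zeta$ to the error, and by Assumption 1 it costs $O((1+H)\lambda^{-j})$ neurons per cosine. The total width is $O(nd\lambda^{-j})$. Since $\gamma$ is arbitrary, both bounds follow. $\square$

### 3.4 Proof of Thm. 3

Clearly (c) implies (a).

**(a) implies (b).** Suppose that $p<\infty$ and $\varphi$ is not a polynomial in $r^p$. Then $E_{k-1}>0$ for every $k$, and Thm. 2 contradicts (a) once $(1-2/p)k>\alpha$.

Suppose that $p=\infty$ and $\varphi(h)\ne\varphi(0)$ for some $h\in(0,1)$. Apply Lemma 5 with $L=k$. The sequence $\varphi(r_j)$ is $\varphi(0),\varphi(h),\dots,\varphi(h)$, and its $k$-th difference has absolute value $|\varphi(h)-\varphi(0)|$. Choose $\epsilon$ and $\delta\le1-h$ so that $2^k(\epsilon+\omega(\delta))$ is at most half this value. The lemma gives $W_\infty(\varphi,d,\epsilon)=\Omega(d^k)$, which contradicts (a) for $k>\alpha$.

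**(b) implies (c).** It suffices to treat $\|x\|_p^{pj}$ for fixed $j$ and finite $p$. The 2-periodic extension of $|u|^p$ from $[-1,1]$ is even and Lipschitz. By Jackson's theorem, it is within $\eta$ of a cosine polynomial $T$ of degree $O(1/\eta)$, whose coefficients are bounded because $T$ is.

For $\eta\le1/d$, the function $(\sum_iT(x_i))^j$ is within $O(d\eta)$ of $\|x\|_p^{pj}$ on $B_p^d$. It expands into $O((d/\eta)^j)$ terms $\cos\langle v,x\rangle$, with bounded coefficients and $\|v\|_1=O(1/\eta)$. Take $\eta$ to be a small multiple of $\epsilon/d$, and approximate each term using Assumption 1. The resulting $\sigma$-network has width $\mathrm{poly}(d,1/\epsilon)$. $\square$
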